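\documentclass[11pt]{article}
\usepackage[letterpaper, margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath, amssymb, amsthm}
\usepackage{hyperref}

\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}

\title{On Early Stopping for Least Squares Regression\\ via Projection onto a Line}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sonthalia, Lok and Rebrova gave conditions under which early stopping does, or does not, benefit gradient descent for linear regression with an arbitrary feature matrix and varying step sizes. We give a short proof of their results that never evaluates the risk of an iterate. In each eigendirection, the iterate is a random variable that moves monotonically along a fixed line in $L^2$. Its error falls until it passes the projection of the signal onto that line, and rises afterwards. This one observation yields the criterion, its converse and the lower bound on the risk, with or without a ridge penalty, and it needs no differentiability assumption on the schedule. The same coordinates give the equivalence between early stopping and generalized ridge regression in a few lines.
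\end{abstract}

\section{Introduction}

Gradient descent often predicts better when it is halted before convergence. Two questions follow: (a) \emph{Which problem has the halted iteration solved?} (b) \emph{When would further training make it worse?} For least squares with varying step sizes, Sonthalia, Lok and Rebrova~\cite{SLR} addressed both. They identified each iterate with a generalized ridge estimator. They also found a threshold for each eigenvalue of the sample covariance, and decided whether stopping is beneficial by comparing these thresholds with infinite products determined by the schedule. We take the latter result \cite[Theorems 8--10]{SLR} as the main theorem, and we prove the former as well.

The existing arguments for question (b) start by evaluating the risk at time $k$. In~\cite{SLR}, the trajectory is found from a product of block matrices and a summation identity. The risk is then expanded, extended to real $k$, and differentiated. The extension is a hypothesis, which is checked for particular schedules using the Gamma function and the $q$-Pochhammer symbol. For constant step sizes, Stark and Steinberger~\cite{SS} avoid derivatives by rearranging the sum of squared bias and variance into a constant plus squares. Their calculation adapts to varying steps, and it is the simplest earlier route that we know.

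Our proof skips the evaluation on which both arguments rest. To tell whether a point moving along a line is approaching a target, it is enough to know on which side of the target's projection it lies. That projection is a ratio of two second moments, and neither moment involves the time, the schedule or the ridge penalty. We obtain the following.
\begin{enumerate}
\item \textbf{The iterates as generalized ridge estimators.} We prove \cite[Theorems 5 and 6]{SLR} from a scalar recursion, and determine exactly when the penalized objective has a minimizer (Theorem~\ref{thm:ridge} and Remark~\ref{rem:converse}).
\item \textbf{One proof of all the stopping criteria.} Theorem~\ref{thm:main} contains \cite[Theorems 8, 9 and 10]{SLR}, without the differentiability hypothesis \cite[Assumption 2]{SLR}. Its proof uses only Proposition~\ref{prop:gain} and projection onto a line.
\item \textbf{Adaptive schedules.} In the Gaussian model, the argument also applies to step sizes chosen from past gradient norms, for which the iterates need not be linear in the responses (Proposition~\ref{prop:adaptive}).
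\end{enumerate}

\subsection{Related works}

\paragraph{Spectral filters and quadratic penalties.}
Describing gradient descent by one multiplier per eigenvalue is classical~\cite{EHN,YRC}, and varying step sizes are treated in~\cite{RWY}. Proposition~\ref{prop:gain} is this standard description. Equivalences between truncated iteration and quadratic penalties go back at least to Fleming~\cite{Fleming} and Santos~\cite{Santos}. For small constant steps, Theorem~\ref{thm:ridge} appears in Ali, Kolter and Tibshirani \cite[Lemma 3]{AKT}.

\paragraph{Linear Bayes estimation.}
The projection we use is the familiar linear Bayes estimator~\cite{Hartigan}, or Wiener filter. Here it equals optimally tuned ridge regression, whose use as a lower bound for gradient methods is well established; see \cite[Theorem 3]{AKT} and \cite[Lemma 1]{RDR}. We claim no novelty for this tool. Our observation is that the thresholds of~\cite{SLR} record the position of this projection along the path, so that the stopping criteria follow from it directly.

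\paragraph{Monotonicity of the risk.}
The closest work is~\cite{SS}. For constant steps, its Lemma 2.3 gives the completed squares, its Proposition 2.4 the lower bound, and its Theorem 2.5 monotonicity when the penalty is at least the optimal one. Remark~\ref{rem:compare} compares the proofs. For gradient flow, stopping times for individual eigendirections are studied in~\cite{ASS}, monotonicity under a large penalty in~\cite{Lolas,HRS}, and a related threshold for kernel classification in~\cite{BZ}.

\subsection{Setup and notation}

Fix a matrix $X\in\R^{n\times p}$ of rank $r$, and let $y=X\beta_*+\varepsilon$. For $\mu\ge0$, gradient descent on $L(\beta)=\frac1{2n}\|y-X\beta\|^2+\frac\mu2\|\beta\|^2$ is the iteration
\begin{equation}\label{eq:gd}
\beta_k=\beta_{k-1}+\frac{\eta_k}{n}\Bigl(X^Ty-(X^TX+n\mu I)\beta_{k-1}\Bigr).
\end{equation}
Write $X^TX=V\Lambda V^T$, where $V$ has orthonormal columns $v_1,\dots,v_p$ and $\Lambda$ has diagonal entries $\Lambda_1\ge\dots\ge\Lambda_p$. The vectors $Xv_j$ are orthogonal with $\|Xv_j\|^2=\Lambda_j$, and they vanish exactly when $j>r$.

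All expectations are conditional on $X$. Except in Section~\ref{sec:adaptive}, the step sizes are nonrandom given $X$. For a positive semidefinite test covariance $\Sigma$, the \emph{Bayes excess risk} is
\[
R_B(\beta_k)=\E\bigl[(\beta_k-\beta_*)^T\Sigma(\beta_k-\beta_*)\bigr].
\]
We put $P=V^T\Sigma V$, so that $P_{jj}\ge0$. Statements about the risk use only the following moments.

\begin{assumption}\label{ass}
The vector $\delta=\beta_*-\beta_0$ and the noise satisfy $\E[\delta\delta^T]=\sigma^2I$, $\E[\varepsilon\varepsilon^T]=\tau^2I$ and $\E[\varepsilon\delta^T]=0$, where $\sigma^2+\tau^2>0$.
\end{assumption}

These identities hold under \cite[Assumptions 1 and 3]{SLR}, where one averages first over centered noise and then over $\delta$. The condition $\sigma^2+\tau^2>0$ is needed, there as here, for the thresholds to be defined.

\section{Trajectories along lines}

We first record that each coordinate of the iterate remains a multiple of one statistic.

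\begin{definition}
Let $z_j=v_j^TX^Ty$, $a_j=\Lambda_j+n\mu$ and $\Phi_j(k)=\prod_{i=1}^k(1-\eta_ia_j/n)$. For $j\le r$, the \emph{gain} $g_j(k)$ is defined by
\begin{equation}\label{eq:gain}
\Phi_j(k)=1-a_j\,g_j(k).
\end{equation}
For $j>r$, set $g_j(k)=0$.
\end{definition}

In the notation of~\cite{SLR}, $\Phi_j(k)$ is the ratio $\phi(k;\mu+\Lambda_j/n)/\phi(0;\mu+\Lambda_j/n)$.

\begin{proposition}[Gains]\label{prop:gain}
If $\beta_0=0$, then $v_j^T\beta_k=g_j(k)z_j$ for all $j$, all $k$ and all real step sizes.
\end{proposition}

\begin{proof}
By~\eqref{eq:gd}, the numbers $b_k=v_j^T\beta_k$ satisfy $b_k=b_{k-1}+\frac{\eta_k}{n}(z_j-a_jb_{k-1})$. If $j>r$, then $z_j=0$, so $b_k$ stays zero. If $j\le r$, then step $k$ multiplies the residual $z_j-a_jb_{k-1}$ by $1-\eta_ka_j/n$. Hence $z_j-a_jb_k=\Phi_j(k)z_j$, which is the claim.
\end{proof}

\section{Early stopping and quadratic penalties}

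A quadratic penalty that is diagonal in the basis $V$ also multiplies each $z_j$ by a gain, so question (a) is a matter of matching gains. Take $\mu=0$, let $\Phi(T)$ be the diagonal matrix with entries $\Phi_j(T)$, and set
\[
D=\Bigl(\tfrac1n\Lambda\Phi(T)(I-\Phi(T))^\dagger\Bigr)^{1/2}V^T,
\qquad
J(\beta)=\frac1{2n}\|y-X\beta\|^2+\frac12\beta^TD^TD\beta .
\]
When $D$ is real, the penalty is $\frac12\|D\beta\|^2$. Large steps can make rows of $D$ imaginary. As in the proof in~\cite{SLR}, the transpose is then taken without conjugation, so that $D^TD$ is real and the penalty is negative in those directions.

\begin{theorem}[Iterates are generalized ridge estimators]\label{thm:ridge}
Let $\mu=0$ and $\beta_0=0$, and take any real step sizes with $\Phi_j(T)\ne1$ for all $j\le r$. Then $\beta_T$ is the minimum norm solution of the normal equations $\nabla J=0$, that is,
\[
\beta_T=(X^TX+nD^TD)^\dagger X^Ty .
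\]
If $\Phi_j(T)<1$ for all $j\le r$, then $\beta_T$ is the minimum norm minimizer of $J$. Otherwise $J$ has no minimizer.
\end{theorem}

\begin{proof}
For $j\le r$ we have $\Lambda_j+\Lambda_j\Phi_j(T)/(1-\Phi_j(T))=1/g_j(T)$. So, in the coordinates $b=V^T\beta$,
\[
2nJ(\beta)=\|y\|^2+\sum_{j\le r}\Bigl(\frac{b_j^2}{g_j(T)}-2z_jb_j\Bigr).
\]
The stationary points are given by $b_j=g_j(T)z_j$ for $j\le r$. The shortest has $b_j=0$ for $j>r$, and it equals $\beta_T$ by Proposition~\ref{prop:gain}. If these $r$ gains are positive, the stationary points are the minimizers. If one is negative, $J$ is unbounded below. Finally, $g_j(T)$ has the sign of $1-\Phi_j(T)$.
\end{proof}

\begin{remark}[The meaning of ``solution'']
The pseudoinverse formula is what the proof of \cite[Theorem 5]{SLR} establishes, and it cannot always be read as a minimization. For $n=p=1$, $X=y=1$ and $\eta_1=\eta_2=3$, we get $\Phi_1(2)=4$, and $\beta_2=-3$ is the maximizer of $J(\beta)=\frac12(1-\beta)^2-\frac23\beta^2$.
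\end{remark}

\begin{remark}[Ridge regression in one step]\label{rem:converse}
The ridge estimator $(X^TX+n\mu I)^\dagger X^Ty$ has coordinates $a_j^\dagger z_j$. One unpenalized step from zero, with rate $\eta^{(j)}$ in direction $v_j$, produces $\eta^{(j)}z_j/n$. The two agree for $\eta^{(j)}=na_j^\dagger$, which is \cite[Theorem 6]{SLR}.
\end{remark}

\section{Does further training help?}

\subsection{When does the risk turn upward?}

We now turn to question (b). For $j\le r$, the threshold of~\cite{SLR} is
\[
\theta_j=\frac{\tau^2-n\mu\sigma^2}{\tau^2+\sigma^2\Lambda_j}.
\]
As in that paper, the criteria concern step sizes in the range
\begin{equation}\label{eq:steps}
0\le\eta_k\le(\mu+\Lambda_1/n)^{-1}\qquad\text{for all }k.
\end{equation}
Every factor of $\Phi_j(k)$ then lies in $[0,1]$. Thus $\Phi_j(k)$ is non-increasing with a limit $\Phi_j(\infty)\ge0$, and the gains are non-decreasing.

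\begin{theorem}[Stopping criteria and lower bound]\label{thm:main}
Suppose that Assumption~\ref{ass} holds, and that $\mu=0$ or $\beta_0=0$.
\begin{enumerate}
\item[(i)] If~\eqref{eq:steps} holds and $\Phi_j(\infty)<\theta_j$ for all $j\le r$, then early stopping is beneficial: there is a finite $T$ with
$R_B(\beta_T)\le R_B(\beta_{T+1})\le R_B(\beta_{T+2})\le\cdots$.
\item[(ii)] If~\eqref{eq:steps} holds and $\Phi_j(\infty)\ge\theta_j$ for all $j\le r$, then early stopping is not beneficial:
$R_B(\beta_0)\ge R_B(\beta_1)\ge R_B(\beta_2)\ge\cdots$.
\item[(iii)] For all real step sizes and all $k$,
\[
R_B(\beta_k)\ge\sum_{j\le r}P_{jj}\frac{\sigma^2\tau^2}{\sigma^2\Lambda_j+\tau^2}+\sigma^2\sum_{j>r}P_{jj}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
We may assume $\beta_0=0$. Indeed, when $\mu=0$, replacing $(\beta_k,\beta_*,y)$ by $(\beta_k-\beta_0,\,\beta_*-\beta_0,\,y-X\beta_0)$ preserves the model, the iteration and the risk.

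Put $s_j=v_j^T\beta_*$ and $\xi_j=(Xv_j)^T\varepsilon$, so that $z_j=\Lambda_js_j+\xi_j$. By Assumption~\ref{ass}, the $2p$ variables $s_j,\xi_j$ are pairwise orthogonal in $L^2$, with $\E s_j^2=\sigma^2$ and $\E\xi_j^2=\tau^2\Lambda_j$. By Proposition~\ref{prop:gain}, the error in direction $v_j$ is $g_j(k)z_j-s_j$, which lies in the span of $s_j$ and $\xi_j$. Errors in different directions are therefore orthogonal, and
\begin{equation}\label{eq:distance}
R_B(\beta_k)=\sum_{j\le r}P_{jj}\,\E\bigl[(g_j(k)z_j-s_j)^2\bigr]+\sigma^2\sum_{j>r}P_{jj}.
\end{equation}

The $j$th expectation is the squared distance in $L^2$ from $s_j$ to a point of the line $\R z_j$. The projection of $s_j$ onto this line is $g_j^*z_j$, where
\[
g_j^*=\frac{\E[s_jz_j]}{\E[z_j^2]}=\frac{\sigma^2}{\sigma^2\Lambda_j+\tau^2}.
\]
Its squared distance from $s_j$ is $\sigma^2-g_j^*\E[s_jz_j]=\tau^2g_j^*$. No point of the line is closer, which proves~(iii).

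The distance from $s_j$ to $gz_j$ decreases in $g$ for $g\le g_j^*$ and increases for $g\ge g_j^*$. Since $\theta_j=1-a_jg_j^*$, comparison with~\eqref{eq:gain} shows that $g_j(k)-g_j^*$ has the sign of $\theta_j-\Phi_j(k)$. In case~(i), all $r$ non-decreasing gains have thus passed $g_j^*$ by some finite time $T$, and from then on every term of~\eqref{eq:distance} is non-decreasing. In case~(ii), no gain ever exceeds $g_j^*$, so every term is non-increasing.
\end{proof}

With $\mu=0$, parts (i) and (iii) give \cite[Theorem 8]{SLR} and part (ii) gives \cite[Theorem 9]{SLR}. With $\beta_0=0$, parts (i) and (ii) give \cite[Theorem 10]{SLR}. Nothing below is needed for these results.

\begin{remark}[What has been removed?]\label{rem:compare}
Both earlier arguments first derive the squared bias and variance in direction $v_j$, which in our notation add up to
\[
\sigma^2\Bigl(\frac{n\mu+\Lambda_j\Phi_j(k)}{\Lambda_j+n\mu}\Bigr)^2
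+\tau^2\Lambda_j\Bigl(\frac{1-\Phi_j(k)}{\Lambda_j+n\mu}\Bigr)^2 .
\]
The two terms move in opposite directions, so a second calculation must decide which one prevails. In~\cite{SLR} it is a differentiation, carried out separately for the ridgeless and the penalized problem. In~\cite{SS} it is a completion of the square. The proof above needs neither the expression nor the second calculation, and it treats all $\mu$ at once. The squares of~\cite{SS} can be recovered afterwards by applying Pythagoras' theorem in~\eqref{eq:distance}.
\end{remark}

\begin{remark}[Strictness and non-summable schedules]
If both inequalities in~\eqref{eq:steps} are strict and $P_{jj}>0$ for some $j\le r$, then the gains with $j\le r$ increase strictly, and all the risk inequalities in (i) and (ii) are strict. If~\eqref{eq:steps} holds and $\sum_k\eta_k=\infty$, then $\Phi_j(k)\le\exp(-\frac{a_j}{n}\sum_{i\le k}\eta_i)\to0$ for $j\le r$. In that case (i) applies when $n\mu\sigma^2<\tau^2$, and (ii) applies otherwise, however irregular the schedule is.
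\end{remark}

\begin{remark}[Optimally tuned ridge regression]
For $\sigma^2>0$ and $\mu^*=\tau^2/(n\sigma^2)$ we have $g_j^*=1/(\Lambda_j+n\mu^*)$. So the bound in (iii) is the risk of ridge regression with penalty $\mu^*$. In agreement with~\cite{AKT,SS}, a smaller penalty combined with early stopping cannot have lower Bayes risk, a possibility raised in \cite[Remark 10]{SLR}.
\end{remark}

\begin{remark}[Fixed signals]
Suppose instead that $\beta_*$ and $\beta_0$ are deterministic, the noise is centered with covariance $\tau^2I\ne0$, and $P$ is diagonal. Then the risk has no cross terms to begin with, and the same proof applies with $(v_j^T\delta)^2$ in place of $\sigma^2$ in direction $v_j$. This gives the variant in \cite[Remark 8]{SLR}.
\end{remark}

\subsection{What if the steps depend on the responses?}\label{sec:adaptive}

Adaptive schedules are left as future work in~\cite{SLR}. Because Proposition~\ref{prop:gain} holds for each realization of $y$, the projection argument reaches some of them.

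\begin{proposition}[Steps chosen from gradient norms]\label{prop:adaptive}
Let $\beta_0=0$, and let $(\beta_*,\varepsilon)$ be a centered Gaussian vector satisfying Assumption~\ref{ass}. Suppose that each $\eta_k$ is a measurable function of $\|\nabla L(\beta_0)\|,\dots,\|\nabla L(\beta_{k-1})\|$ and satisfies~\eqref{eq:steps}. If $n\mu\sigma^2\ge\tau^2$, then $R_B(\beta_k)$ is non-increasing in $k$.
\end{proposition}

\begin{proof}
We have $v_j^T\nabla L(\beta_k)=-\Phi_j(k)z_j/n$. By induction, all step sizes and gains are therefore functions of $Z=(z_1^2,\dots,z_r^2)$. Since $\theta_j\le0\le\Phi_j(k)$, each gain with $j\le r$ is non-decreasing and stays in $[0,g_j^*]$.

The pairs $(s_j,z_j)$ are independent and symmetric, so they remain independent and centered given $Z$. The cross terms again vanish, and~\eqref{eq:distance} holds. For $j\le r$, the centered Gaussian variable $s_j-g_j^*z_j$ is orthogonal to every $z_i$, and hence independent of $(z_1,\dots,z_r)$. The $j$th expectation in~\eqref{eq:distance} is thus a constant plus $\E[(g_j^*-g_j(k))^2z_j^2]$, which is non-increasing in $k$.
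\end{proof}

\section{Conclusions and open directions}

The stopping criteria of~\cite{SLR} ask whether gradient descent passes the best linear estimate of the signal in every eigendirection, or in none. Read in this way, they follow from the geometry of a point and a line.

Two situations call for more. A summable schedule may pass the projection in some directions only. The terms of~\eqref{eq:distance} then compete, and the outcome depends on the weights $P_{jj}$; like~\cite{SLR}, we make no claim about this case. Also, coordinate-wise methods such as Adam mix the eigendirections, so their iterates leave the lines used here. It would be useful to know whether some other monotone quantity governs their risk.

\end{document}
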